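# A HIERARCHICAL ALGORITHM THAT REDUCES APPROXIMATE OPTIMAL TRANSPORT TO NEAR-NEIGHBOR SEARCH WITH DELETIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that approximating the $p$-Wasserstein distance $W_p$ reduces to near-neighbor search with essentially no loss in accuracy or in the exponent of the running time. The result holds in every metric space and for every fixed finite $p\ge1$. Take $N$ points with polynomially bounded integer masses and polynomially bounded spread, and a $\gamma$-approximate near-neighbor structure that supports adaptively chosen deletions. For fixed $\gamma$ and $\varepsilon$, our algorithm returns an exactly feasible plan within a factor $(1+\varepsilon)\gamma$ of optimal in $W_p$, together with a dual certificate. It uses $N\operatorname{polylog}N$ operations of the structure and $N^{1+o(1)}$ further time. It is a hierarchical active-support method that needs polylogarithmically many refinement rounds and no regularity assumption. In Euclidean space of any dimension, it gives a randomized $\gamma$-approximation, for fixed $\gamma>1$, with time exponent arbitrarily close to $1+1/(2\gamma^2-1)$. On undirected graphs with polynomially bounded integer lengths, it gives a deterministic $(1+\varepsilon)$-approximation in almost-linear time.

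## 1 INTRODUCTION

Wasserstein distances compare distributions through the geometry of the underlying space. In many applications that space is high-dimensional or is a large graph, and the optimal transport (OT) problem is too large to write down.

Let $\mathbb S$ and $\mathbb D$ be sets of $m$ sources and $n$ targets in a metric space, and put $N=m+n$. They carry positive integer masses $u$ and $v$ with the same total $U$. For the cost $c(s,d)=\operatorname{dist}(s,d)^p$, the OT problem and its dual are

$$\mathrm{OPT}=\min_{X\ge0,\ X\mathbf 1=u,\ X^\top\mathbf 1=v}\langle c,X\rangle=\max_{f(s)+g(d)\le c(s,d)}u^\top f+v^\top g,\tag{1}$$

and $W_p=(\mathrm{OPT}/U)^{1/p}$.

Problem (1) has $mn$ variables but a sparse solution. The solver HALO (Anonymous, 2026) exploits this by alternating between a restricted problem and an update of its active support. Its iteration bound comes from geometric shielding, depends on the dimension, and assumes that all iterates are uniformly Lipschitz and have bounded drift. For high dimensions, its authors propose to rely instead on *dual-violation correction*, which adds pairs that violate the dual constraints. They also ask for an extension to general $W_p$.

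This raises two questions. Can dual-violation correction be made to converge in few rounds without regularity? Can the violations be found without inspecting all pairs? We answer both positively for relative error.

**Related work** Earlier methods belong to three groups. The first consists of active-support solvers, such as those of Schmitzer (2016), HALO and Xia et al. (2026). The last of these works in any dimension. It evaluates all $mn$ dual scores in each round and is proved to terminate finitely.

The second group replaces the metric by a sparse network before looking at the masses. Euclidean spanners give approximation $O(\gamma)$ with about $N^{1+1/\gamma^2}$ edges (Har-Peled et al., 2013), or approximation $1+\varepsilon$ with $N^{2-\Omega(\varepsilon^2)}$ edges (Andoni & Zhang, 2023). Lahn et al. (2025) use hierarchical clustering to obtain an $O(\log N)$-approximation of $W_p$. Andoni et al. (2026) build $h$-hop spanners from $\gamma$-approximate near-neighbor search and obtain the factor $O(\gamma h^{2-1/p})$. In general metrics, such networks must lose a constant factor. Indeed, any bipartite graph can be encoded by source–target distances $1$ and $3$, so preserving all distances within a factor below $3$ takes $mn$ bits.

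The third group queries the geometry adaptively. For metric matching, Agarwal & Sharathkumar (2014) obtain approximation $1+\varepsilon$ from about $N^{3/2}$ operations of a dynamic approximate nearest-neighbor structure. With about $N^{1+\delta}$ operations, their factor grows polynomially in $1/\delta$. Beretta et al. (2025) treat $W_1$ between unweighted sets in $\ell_q$, $1\le q\le2$. They turn an $N^{2-a}$ algorithm for $(1+\varepsilon)$-approximate closest pair into an $N^{2-\Omega(a)}$ algorithm with factor $1+O(\varepsilon)$. To our knowledge, no earlier reduction preserves both the approximation factor and the exponent, even for $p=1$.

**Main contributions** We propose HARP, a **H**ierarchical **A**lgorithm with **R**eweighted **P**ricing. For fixed $p,\gamma,\varepsilon$ and polynomially bounded masses and spread, we prove the following.

i). HARP approximates $W_p$ within $(1+\varepsilon)\gamma$ in any metric. It uses $N\operatorname{polylog}N$ operations of a $\gamma$-approximate near-neighbor structure with adaptive deletions.

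ii). It needs polylogarithmically many refinement rounds and a near-linear active support, whatever the dimension.

iii). In $\mathbb R^k$, it yields a randomized $\gamma$-approximation in time $O(kN\log N+N^{1+1/(2\gamma^2-1)+\xi})$, for any fixed $\gamma>1$ and $\xi>0$. For $\gamma=2$ the exponent is $8/7+\xi$. It also extends the Euclidean bound of Beretta et al. (2025) to every fixed $p$.

iv). On an undirected graph with $M$ edges and polynomially bounded integer lengths, it yields a deterministic $(1+\varepsilon)$-approximation in time $M^{1+o(1)}$.

Several ingredients have precedents. The clusters are the sparse covers of Awerbuch & Peleg (1990). Using a crude approximation to control an accurate method follows Sherman (2017). Reweighting violated constraints is due to Clarkson (1995) and was applied to matching by Assadi (2024). Ahn & Guha (2013) use greedy matchings of violated edges, and du Merle et al. (1999) stabilize column generation with piecewise-linear penalties. The new step is to put the weights on *points*, and to use the same weights both as penalty coefficients and as matching capacities. This removes any need to sample or count violated pairs.

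**Organization** Section 2 presents the algorithm and the main theorem. Section 3 gives the applications, and Section 4 discusses limitations. All proofs are in Appendix A.

**Notation** Nonzero source–target distances lie in $[1,\Delta]$, where the spread bound $\Delta$ is known. Zero distances are allowed, and coincident sources and targets are treated as different nodes. We put $\lambda=\log(2NU\Delta\gamma/\varepsilon)$. The notation $\widetilde O$ hides a polynomial in $\lambda$ and $\gamma$ that depends only on $p$.

## 2 HARP: A HIERARCHICAL ALGORITHM WITH REWEIGHTED PRICING

The algorithm accesses the metric only through the following interface.

**Definition 1 (Search session)** A *$\gamma$-session* starts with a radius $r>0$ and a subset $Y$ of one of $\mathbb S,\mathbb D$. It then serves $O(N)$ operations of two kinds.

- A *deletion* removes a point from $Y$.
- A *query* at a point $x$ of the other side returns either some $y\in Y$ with $\operatorname{dist}(x,y)\le\gamma r$, or "none". The answer "none" is allowed only if no point of $Y$ is within distance $r$ of $x$.

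Operations may depend on earlier answers. No consistency is required for pairs at distance between $r$ and $\gamma r$.

### 2.1 Outline of the Framework

HARP has two components. A hierarchy of clusters supplies a crude route for every pair, which bounds how badly a dual constraint can be violated. A refinement loop then adds direct arcs until the *average* of its dual solutions is nearly feasible.

Fix $p\ge1$, $\gamma\ge1$ and $0<\varepsilon\le1$. Set

$$J=17+\lceil30/\varepsilon\rceil,\qquad \Gamma=(1+13/J)\gamma^p,\qquad \Lambda=1+\lfloor\log_2m\rfloor,\qquad K=4\Lambda\max\{\gamma,2\}.$$

Let $Q$ be the least power of two with $Q\ge JK^p$. Rescale the metric so that all nonzero costs lie in $[JU,\,JU\Delta^p]$. The remaining parameters are

$$L=\lceil\log_2(\gamma^pU\Delta^p)\rceil,\qquad A=3\Lambda Q^2,\qquad Z=16A^2N(L+1),$$

$$T=\big\lceil64A\ln\big(N(L+1)(2+2^{L+1}QU)\big)\big\rceil,\qquad E=1+2\log_2Q.$$

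Each point $x\in\mathbb S\cup\mathbb D$ has a weight $w_{\ell,x}$ at each level $\ell=0,\dots,L$.

**Algorithm 1** HARP

1. Build the hierarchy (Section 2.2). Set $\mathcal N\leftarrow\emptyset$ and $(f,g)\leftarrow(0,0)$.
2. Repeat the following *epoch* $E$ times.
   - Set every weight to $16A$.
   - For $i=0,\dots,T-1$, perform one *round*:
     - compute a minimizer $\varphi^i$ of the penalized dual (3);
     - set $(\mathcal N,\tau)\leftarrow\texttt{price}(\varphi^i,w,\mathcal N)$ (Algorithm 2);
     - set $w_{\ell,x}\leftarrow w_{\ell,x}+\lfloor\tau_{\ell,x}^2w_{\ell,x}/(16A)\rfloor$ for all $\ell,x$.
   - Let $\bar\varphi=T^{-1}\sum_i\varphi^i$, $\ f'(s)=(\bar\varphi(s)-13)/\Gamma$ and $g'(d)=-\bar\varphi(d)/\Gamma$. Replace $(f,g)$ by $(f',g')$ if this increases the dual objective.
3. Solve the restricted problem on $\mathcal N$. Return the resulting plan $X$ and $(f,g)$.

### 2.2 Hierarchy: Clusters at Every Scale

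**Lemma 1 (Cover)** *For any $R>0$, at most $2\Lambda$ $\gamma$-sessions of radius $R$ suffice to construct clusters, which are subsets of $\mathbb S\cup\mathbb D$, with these properties:*

1. *each source lies in exactly one cluster, and each target in at most $\Lambda$;*
2. *if $\operatorname{dist}(s,d)\le R$, then $d$ lies in the cluster of $s$;*
3. *a source and a target in a common cluster are at distance at most $4\Lambda\gamma R\le KR$.*

Level $\ell$ of the hierarchy is this cover for $R=(2J2^\ell)^{1/p}$. For each of its clusters we create a *hub* node $z$. We add *hub arcs* $s\to z$ and $z\to d$ for all sources $s$ and targets $d$ of the cluster, each of cost $Q2^\ell$. A route $s\to z\to d$ costs $2Q2^\ell\ge K^pR^p\ge c(s,d)$.

### 2.3 Sparsity: Restricted OT and Reweighted Pricing

The active support $\mathcal N$ is a set of arcs $s\to d$, each with an integer cost $h\ge c(s,d)$. Parallel arcs are allowed.

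**Definition 2 (Restricted OT)** Let $P(\mathcal N)$ be the minimum cost of sending the supplies $u$ to the demands $v$ along the hub arcs and the arcs of $\mathcal N$, all uncapacitated. A function $\varphi$ on the nodes is *$\mathcal N$-feasible* if $\varphi(\text{tail})-\varphi(\text{head})$ is at most the cost on every one of these arcs.

By linear programming duality,

$$P(\mathcal N)=\max_{\varphi\ \mathcal N\text{-feasible}}b(\varphi),\qquad b(\varphi)=\sum_su_s\varphi(s)-\sum_dv_d\varphi(d).\tag{2}$$

An integral optimal flow gives an integral coupling of cost at most $P(\mathcal N)$: at each hub, pair the incoming mass with the outgoing mass greedily.

We select the dual solution with a penalty. Let $a$ be a hub arc of level $\ell$, and let $x$ be its endpoint in $\mathbb S\cup\mathbb D$. Put $w_a=w_{\ell,x}$ and $t_a(\varphi)=2^{-\ell}(\varphi(\text{tail})-\varphi(\text{head}))$. The *penalized dual* is

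$$\min_{\varphi\ \mathcal N\text{-feasible}}F_w(\varphi),\qquad F_w(\varphi)=\sum_aw_a\,\psi(t_a(\varphi))-Z\,b(\varphi),\qquad \psi(t)=\sum_{j=-Q}^{Q-1}(t-j)_+.\tag{3}$$

The function $\psi$ is a piecewise-linear parabola.

Pricing builds a greedy fractional matching of violated pairs, with the weights as capacities. At a fixed level, each point has a residual capacity and is *live* while that capacity is positive. A *sweep* with parameters $(h,\theta)$ repeatedly *links* two live points $s,d$ satisfying

$$\varphi(s)-\varphi(d)\ge\theta\quad\text{and}\quad c(s,d)\le h.$$

A link adds the arc $s\to d$ of cost $h$ to $\mathcal N$. Its *amount* is the smaller of the two residual capacities, and is subtracted from both. The sweep may stop only when

$$\text{no two live points satisfy }\ \varphi(s)-\varphi(d)\ge\theta\ \text{ and }\ \gamma^pc(s,d)\le h.\tag{4}$$

**Algorithm 2** $\texttt{price}(\varphi,w,\mathcal N)$

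For each level $\ell=0,\dots,L$:

1. Give each point $x$ residual capacity $w_{\ell,x}$, and set $\tau_{\ell,x}\leftarrow0$.
2. For each *stage* $\sigma=Q/2,Q/4,\dots,2$, in this order:
   - for each $h\in\{2^\ell,2\cdot2^\ell,\dots,2J\cdot2^\ell\}$, run a sweep with parameters $(h,\ h+2\sigma2^\ell)$;
   - set $\tau_{\ell,x}\leftarrow\sigma$ for each point $x$ that ceased to be live during this stage.

Return $\mathcal N$ and $\tau$.

**Theorem 1 (Reduction to near-neighbor search)** *Fix a finite $p\ge1$. Consider (1) in any metric space, with integer masses of total $U$ and spread at most $\Delta$. Let $\gamma\ge1$ and $0<\varepsilon\le1$. For all answers permitted by Definition 1, Algorithm 1 yields a coupling $X$, a number $V$, and potentials with $f(s)+g(d)\le c(s,d)$ for every pair, such that*

$$\mathrm{OPT}\le\langle c,X\rangle\le V\le(1+\varepsilon)\gamma^p\,(u^\top f+v^\top g)\le(1+\varepsilon)\gamma^p\,\mathrm{OPT}.$$

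*The reduction is deterministic and performs $O(\varepsilon^{-2}\gamma^{2p}\lambda^{2p+3})$ rounds. In total it uses:*

1. *$\widetilde O(\varepsilon^{-3})$ $\gamma$-sessions, and hence $\widetilde O(N\varepsilon^{-3})$ search operations;*
2. *$\widetilde O(\varepsilon^{-2})$ minimum-cost flow computations, each with $\widetilde O(N\varepsilon^{-2})$ arcs and $O(\lambda)$-bit integer data;*
3. *$\widetilde O(N\varepsilon^{-4})$ other operations.*

**Remark 1** Minimum-cost flow with $M$ arcs and polynomially bounded integer data can be solved exactly in deterministic time $M^{1+o(1)}$ (van den Brand et al., 2023). For fixed $\gamma,\varepsilon$ and $U,\Delta\le N^{O(1)}$, the time outside the sessions is therefore $N^{1+o(1)}$.

**Remark 2** The proof rests on one trade-off. A badly violated pair raises the weight of one of its endpoints, whether or not the search finds that pair. Every rise in weight forces a proportional rise in the optimal value of (3), and this keeps the total weight polynomially bounded. Since weights grow multiplicatively, no pair can be badly violated often. This replaces the Lipschitz and bounded-drift assumptions used for HALO.

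The two subproblems are implemented as follows.

**Proposition 1** *A sweep takes one $\gamma$-session and $O(N\log N)$ other operations. Problem (3) takes two minimum-cost flow computations with $O(|\mathcal N|+N\Lambda(L+1)Q)$ arcs.*

## 3 APPLICATIONS

In this section $p,\gamma,\varepsilon,\xi$ are fixed and $U,\Delta\le N^{O(1)}$. A *$\gamma$-approximate plan* is a coupling of cost at most $\gamma^p\,\mathrm{OPT}$. Randomized algorithms succeed with probability at least $2/3$.

### 3.1 High-Dimensional Point Clouds

Data-dependent hashing solves Euclidean near-neighbor search with exponent $1/(2\gamma^2-1)$ (Andoni & Razenshteyn, 2015; Andoni et al., 2017). Our deletions depend on earlier answers, so we need the following form of that result. The construction is an offline version of theirs, and we prove it for completeness.

**Proposition 2** *Let $\gamma>1$, $\xi>0$ and $\mathbb S,\mathbb D\subset\mathbb R^k$. Any $N^{o(1)}$ $\gamma$-sessions whose radii are fixed in advance can be served in total time $O(kN\log N+N^{1+1/(2\gamma^2-1)+\xi})$. With probability at least $0.9$, correctness and the time bound hold simultaneously for all initial sets and operation sequences.*

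The radii used by HARP are fixed in advance. Applying Theorem 1 with a slightly smaller $\gamma$ and a small $\varepsilon$ gives the next result.

**Corollary 1** *For $\gamma>1$ and $\xi>0$, a $\gamma$-approximate plan in Euclidean $\mathbb R^k$ can be computed in randomized time*

$$O\big(kN\log N+N^{1+\frac1{2\gamma^2-1}+\xi}\big).$$

Sweeps can also be implemented with an offline closest-pair algorithm, at the cost of half the saving in the exponent.

**Corollary 2** *Suppose that a $\gamma$-approximate bichromatic closest pair among $t$ points of Euclidean $\mathbb R^k$ can be found in randomized time $t^{2-a}\operatorname{poly}(k)$, where $0<a\le1$. Then a $(1+\varepsilon)\gamma$-approximate plan can be computed in randomized time $O(kN\log N)+N^{2-a/2+o(1)}$.*

Alman et al. (2016) provide $a=\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))$ for $\gamma=1+\varepsilon$ and small $\varepsilon$. Thus every fixed $W_p$, including $W_2$, can be approximated within $1+\varepsilon$ in time $O(kN\log N)+N^{2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))}$.

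### 3.2 Graph Metrics

For $p=1$, OT on a graph is a flow problem on the graph itself. For $p>1$ the cost is not additive along paths, but almost-linear time is still possible.

**Corollary 3** *Let $\mathbb S,\mathbb D$ be sets of vertices of a connected undirected graph with $M$ edges. Let the edge lengths and masses be positive integers bounded by $M^{O(1)}$. A $(1+\varepsilon)$-approximate plan for the shortest-path metric, and a $(1+\varepsilon)$-approximation of $W_p$, can be computed deterministically in time $M^{1+o(1)}$.*

## 4 DISCUSSION

With a suitable choice of duals and violated pairs, dual-violation correction reaches any fixed relative accuracy in polylogarithmically many rounds. It needs no shielding, and an approximate search loses essentially only its own approximation factor. Any faster near-neighbor structure with adaptive deletions therefore gives a faster OT algorithm.

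The result has limits. The dependence on $1/\varepsilon$ is polynomial, so it does not give exact OT in almost-linear time. The power of the logarithm grows with $p$, which excludes $W_\infty$. The theorem concerns our pricing rule and makes no claim about the $\mathrm{Top}_K$ rule of HALO. Finally, the constants are large, and we have not tested the method numerically.

## A PROOFS OF THEORETICAL RESULTS

### A.1 Proof of Lemma 1

We work in phases. A phase opens one session on all targets and one on the sources that have no cluster yet. To *expand* a point means to query the session of the other side from it repeatedly, deleting and collecting each answer, until the answer is "none".

While the source session is nonempty, delete a source $s_0$ from it and put $S_0=\{s_0\}$. For $j=1,2,\dots$, obtain $D_j$ by expanding $S_{j-1}$, and then obtain $S_j$ by expanding $D_j$. Stop at the first $j$ with

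$$|S_j|\le|S_0|+\dots+|S_{j-1}|.$$

The new cluster is $S_0\cup\dots\cup S_{j-1}\cup D_1\cup\dots\cup D_j$. The sources in $S_j$ wait for the next phase.

Each phase assigns a cluster to at least half of its sources, so there are at most $\Lambda$ phases. In a phase, each point is deleted at most once and expanded at most once. This proves property 1 and the bound of $O(N)$ operations per session.

Whenever a new $s_0$ is chosen, every deleted target has already been expanded. Hence no remaining source is within $R$ of a deleted target. If $s$ joins the new cluster, all targets within $R$ of $s$ were therefore present when the cluster was started. None of them remains after $s$ is expanded. So they all belong to this cluster, which proves property 2.

The number of collected sources more than doubles at every step before the last, so $j\le\Lambda$. Sources of the cluster are within $(2j-2)\gamma R$ of $s_0$, and targets are within $(2j-1)\gamma R$. This proves property 3. ∎

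### A.2 Proof of Proposition 1

**Sweeps.** Open a session on the live targets with radius $h^{1/p}/\gamma$. Process the live sources in decreasing order of $\varphi$. Before processing $s$, delete all remaining targets with $\varphi(d)>\varphi(s)-\theta$. These targets are also ineligible for every later source.

While $s$ is live and a query at $s$ returns a target $d$, link $s$ and $d$, and delete $d$ if it is no longer live. Each link is valid and exhausts at least one point, so there are $O(N)$ operations. If a pair $(s,d)$ violated (4) at the end, then $d$ would have been present when the query at $s$ returned "none". Definition 1 excludes this.

**The penalized dual.** Take the network of Definition 2 with supplies $Zu$ and demands $Zv$. Parallel to each hub arc $a$ of level $\ell$, add arcs of cost $j2^\ell$ and capacity $w_a2^{-\ell}$, for $j=-Q,\dots,Q-1$. The dual of this flow problem maximizes

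$$Z\,b(\varphi)-\sum_a\sum_jw_a2^{-\ell}\big(2^\ell t_a(\varphi)-j2^\ell\big)_+=-F_w(\varphi)$$

over $\mathcal N$-feasible $\varphi$. Multiplying supplies, demands and capacities by $2^L$ makes them integers. The network is acyclic, so the total supply bounds the flow on every arc.

Compute an optimal flow. Its residual network has no negative cycle. Add a root with a zero-cost arc to every node. By complementary slackness, the negated distances from the root form an optimal $\varphi$.

To find these distances, send one unit from the root to every node at minimum cost, ignoring residual capacities. The support of this second flow reaches every node and contains only arcs that are tight for the distances. A graph search in the support recovers them. ∎

### A.3 Proof of Theorem 1

For a pair $(s,d)$, let $\ell(s,d)$ be the least $\ell\ge0$ with $\gamma^pc(s,d)\le2J2^\ell$. It is at most $L$. With $\ell=\ell(s,d)$, let $h(s,d)$ be the least positive multiple of $2^\ell$ that is at least $\gamma^pc(s,d)$. Then

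$$2^\ell\le1+\frac{\gamma^pc(s,d)}J,\qquad h(s,d)\le2J2^\ell,\qquad h(s,d)\le\gamma^pc(s,d)+2^\ell.\tag{5}$$

By Lemma 1, $s$ and $d$ share a hub at level $\ell(s,d)$. Routing an optimal plan through these hubs shows that, for every $\mathcal N$,

$$\mathrm{OPT}\le P(\mathcal N)\le P(\emptyset)\le\min\big\{2^{L+1}QU,\ \ 2Q\,(U+\gamma^p\,\mathrm{OPT}/J)\big\}.\tag{6}$$

We first show that the numbers $\tau$ bound the violation of every pair.

**Lemma 2** *Let $\varphi$ be $\mathcal N$-feasible, and let $\tau$ be returned by $\texttt{price}(\varphi,w,\mathcal N)$. For every pair $(s,d)$, with $\ell=\ell(s,d)$,*

$$\varphi(s)-\varphi(d)\le h(s,d)+4\cdot2^\ell\max\{1,\tau_{\ell,s},\tau_{\ell,d}\}.$$

*Proof.* Let $\sigma=2\max\{1,\tau_{\ell,s},\tau_{\ell,d}\}$, a power of two between $2$ and $Q$. If $\sigma=Q$, the two hub constraints give $\varphi(s)-\varphi(d)\le2Q2^\ell$, which suffices. Otherwise both points are still live at the end of stage $\sigma$. Apply (4) to the sweep of that stage with $h=h(s,d)$. It gives $\varphi(s)-\varphi(d)<h(s,d)+2\sigma2^\ell$. ∎

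Next we show that the same numbers measure the progress of a round.

**Lemma 3** *Let $\varphi$ minimize (3), and let $(\mathcal N',\tau)=\texttt{price}(\varphi,w,\mathcal N)$. Every $\mathcal N'$-feasible $\varphi'$ satisfies*

$$F_w(\varphi')\ge F_w(\varphi)+\frac18\sum_{\ell,x}w_{\ell,x}\tau_{\ell,x}^2.$$

*Proof.* Write $t_a=t_a(\varphi)$ and $t'_a=t_a(\varphi')$. Define

$$B_a=\psi(t'_a)-\psi(t_a)-\psi'(t_a;\,t'_a-t_a),$$

where the last term is a one-sided directional derivative. By convexity, each summand $(t-j)_+$ of $\psi$ contributes a nonnegative amount to $B_a$. Since $\varphi'$ is also $\mathcal N$-feasible, the directional derivative of $F_w$ at $\varphi$ towards $\varphi'$ is nonnegative. Therefore

$$F_w(\varphi')-F_w(\varphi)\ge\sum_aw_aB_a.\tag{7}$$

Consider a link $e$ between $s$ and $d$, made at level $\ell$ in stage $\sigma_e$, with cost $h$ and amount $y_e$. Since $c(s,d)\le h\le2J2^\ell$, the target $d$ lies in the level-$\ell$ cluster of $s$. Let $a_1,a_2$ be the two arcs of the route through its hub. The link condition and the new constraint give

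$$t_{a_1}+t_{a_2}\ge h2^{-\ell}+2\sigma_e,\qquad t'_{a_1}+t'_{a_2}\le h2^{-\ell}.$$

So one of these arcs, which we call $a=a(e)$, has $t'_a\le t_a-\sigma_e$. Both $t_{a_1}$ and $t_{a_2}$ are at most $Q$, so the first inequality also gives $t_a\ge2\sigma_e-Q$.

The interval $[t_a-\sigma_e,\,t_a)$ thus contains $\sigma_e$ integers $j$, all in $[-Q,Q-1]$. For each of them, $(t-j)_+$ has slope $1$ at $t_a$ and vanishes at $t'_a$. It therefore contributes $j-t'_a$ to $B_a$. In increasing order, these contributions are at least $0,1,\dots,\sigma_e-1$. Since $\sigma_e\ge2$,

$$B_{a(e)}\ge\sigma_e(\sigma_e-1)/2\ge\sigma_e^2/4.$$

All links with $a(e)=a$ belong to the level of $a$ and use capacity of its endpoint in $\mathbb S\cup\mathbb D$. Their amounts sum to at most $w_a$. Hence

$$\sum_aw_aB_a\ge\frac14\sum_ey_e\sigma_e^2.\tag{8}$$

If $\tau_{\ell,x}>0$, the level-$\ell$ links at $x$ have total amount $w_{\ell,x}$. Each has $\sigma_e\ge\tau_{\ell,x}$, because the stages decrease. A link has two endpoints, so

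$$\sum_{\ell,x}w_{\ell,x}\tau_{\ell,x}^2\le2\sum_ey_e\sigma_e^2.$$

Combining this with (7) and (8) proves the lemma. ∎

The two lemmas together control an entire epoch.

**Lemma 4** *Suppose that an epoch starts with restricted value $P_0$ and ends with restricted value $P_T$. Its average $\bar\varphi$ satisfies*

$$b(\bar\varphi)\ge2P_T-P_0-2\qquad\text{and}\qquad\bar\varphi(s)-\bar\varphi(d)\le\Gamma c(s,d)+13\quad\text{for all }(s,d).$$

*Proof.* For $0\le i\le T$, let $w^i$, $P_i$ and $\Psi_i$ be the weights, the restricted value and the minimum of (3) after $i$ rounds. Let $\tau^i$ be the output of pricing in round $i$. Put

$$\Omega_i=A\sum_{\ell,x}w^i_{\ell,x},\qquad\text{so that}\quad\Omega_0=Z.$$

For $t\le Q$ we have $0\le\psi(t)\le Q(2Q+1)\le3Q^2$. Each point has at most $\Lambda$ hub arcs per level. The penalty of any feasible potential therefore lies in $[0,\Omega_i]$, and (2) gives

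$$-ZP_i\le\Psi_i\le-ZP_i+\Omega_i.\tag{9}$$

Raising the weights cannot decrease $F_w$. Lemma 3 and the weight update thus imply

$$\Psi_{i+1}-\Psi_i\ge\frac18\sum_{\ell,x}w^i_{\ell,x}(\tau^i_{\ell,x})^2\ge2(\Omega_{i+1}-\Omega_i)\ge0.$$

Summing over $i$ and using (9), we get $2(\Omega_T-Z)\le Z(P_0-P_T)+\Omega_T$. Equivalently,

$$\Omega_T\le Z(2+P_0-P_T).\tag{10}$$

Since the penalty is nonnegative, every round satisfies

$$Z\,b(\varphi^i)\ge-\Psi_i\ge-\Psi_T\ge ZP_T-\Omega_T\ge Z(2P_T-P_0-2).$$

Averaging proves the first claim.

For the second claim, fix $(\ell,x)$ and drop these subscripts. The weight is always at least $16A$, so $\tau^2w/(16A)$ is either $0$ or at least $4$. Rounding down loses at most half of it. As $\tau^2\le32A$, round $i$ multiplies the weight by at least

$$1+\frac{(\tau^i)^2}{32A}\ge\exp\Big(\frac{(\tau^i)^2}{64A}\Big).$$

On the other hand, (10) and (6) give

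$$\frac{w^T}{w^0}\le\frac{\Omega_T}{16A^2}\le N(L+1)(2+2^{L+1}QU).$$

By the definition of $T$, it follows that $\sum_i(\tau^i)^2\le T$. The Cauchy–Schwarz inequality then gives $T^{-1}\sum_i\tau^i\le1$.

Now average Lemma 2 over the rounds, bounding the maximum by the sum of its three entries. With $\ell=\ell(s,d)$, (5) yields

$$\bar\varphi(s)-\bar\varphi(d)\le h(s,d)+12\cdot2^\ell\le\gamma^pc(s,d)+13\cdot2^\ell\le\Gamma c(s,d)+13.\qquad∎$$

**Accuracy.** By Lemma 4, every candidate $(f',g')$ is feasible for the dual in (1), as is $(0,0)$. Let $B=u^\top f+v^\top g$ be the final dual value. Then $0\le B\le\mathrm{OPT}$, and $b(\bar\varphi)\le\Gamma B+13U$ in every epoch. The first claim of Lemma 4 gives, for every epoch,

$$P_T\le\tfrac12\,(P_0+\Gamma B+13U+2).$$

Let $P$ be the final restricted value. We iterate this inequality over the $E$ epochs and use (6), $2^E=2Q^2$ and $Q\ge\gamma^p$:

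$$P\le\Gamma B+13U+2+2^{-E}P(\emptyset)\le\Gamma B+16U+\frac{\mathrm{OPT}}J\le\Gamma B+16U+\frac PJ.$$

The returned coupling is integral and has cost at most $P$. If $P<JU$, that cost is zero, because every nonzero cost is at least $JU$. In this case take $V=0$. Otherwise take $V=P$. Then $U\le P/J$, so $(1-17/J)P\le\Gamma B$, and

$$V\le\frac{J+13}{J-17}\,\gamma^pB\le(1+\varepsilon)\gamma^pB.$$

**Complexity.** We have $Q=O(\varepsilon^{-1}(\gamma\lambda)^p)$, and $\Lambda$, $L$ and $E$ are $O(\lambda)$. Thus there are $ET=O(\varepsilon^{-2}\gamma^{2p}\lambda^{2p+3})$ rounds.

The hierarchy takes at most $2\Lambda(L+1)$ sessions. Each round takes at most $2J(L+1)\log_2Q=\widetilde O(\varepsilon^{-1})$ sweeps. Every link exhausts a point at its level, so a round adds at most $N(L+1)$ arcs. Hence $|\mathcal N|=\widetilde O(N\varepsilon^{-2})$ throughout.

By (10) and (6), all weights have $O(\lambda)$ bits, and so do all other flow data. Proposition 1 now gives the stated bounds. The remaining work is dominated by writing down one network per flow computation. ∎

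### A.4 Proof of Proposition 2

Symbols introduced in this subsection are local to it. Put $\rho=1/(2\gamma^2-1)$, and let $\eta\le0.01$ be a sufficiently small positive constant. Constants in $O(\eta)$ depend only on $\gamma$.

A Johnson–Lindenstrauss projection to dimension $k_0=O(\log N)$ takes time $O(kN\log N)$ and preserves all distances within $1\pm\eta$ with high probability. Adjusting the radius and $\gamma$ accordingly changes $\rho$ by $O(\eta)$. We may therefore work in dimension $k_0$ with radius $1$. Call a source–target pair *near* if its distance is at most $1$, and *far* if it exceeds $\gamma$.

**From buckets to sessions.** A *bucket* consists of a set of sources and a set of targets. We will build buckets such that every near pair lies in one of them with high probability. Their construction time, their total size and the total number of far pairs in them will have expectation $N^{1+\rho+O(\eta)}$.

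This suffices. In a session, keep the remaining points of each bucket in a search tree. Each query point keeps a cursor that moves through its buckets and their remaining points. The cursor skips far points and stops at the first point that is not far. Nothing is ever inserted, so it never needs to move back. Up to logarithmic factors, any session then costs at most $N$ plus the total size plus the number of far pairs. Markov's inequality and a union bound over the radii complete the argument, once $\eta$ is small in terms of $\xi$.

**Shells.** The construction is a recursion with two kinds of nodes. A *ball node* has sources, targets and a ball, with center $o$ and radius $R$, that contains its targets. The roots are the cells of a randomly shifted grid of side $2\sqrt{k_0}$, with $R=k_0$. A near pair lies in a common root with probability at least $1/2$. Nodes without sources or without targets are discarded.

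A ball node has one child *shell node* for each pair of integers $a,b\ge0$ with $|a-b|\eta\le1+\eta$. The child keeps the sources at distance in $[a\eta,(a+1)\eta)$ from $o$, and the targets at distance in $[b\eta,(b+1)\eta)$. Each point enters $O(1/\eta)$ children. Each pair enters at most one, and each near pair exactly one.

Put $\Sigma=(a+b)\eta$ and $\delta=|a-b|\eta$. Call the shell node *tiny* if $\Sigma+2\eta\le\gamma$, *large* if $\Sigma^2>2\gamma^2$, and *small* otherwise. Tiny nodes contain no far pair. In the other nodes no point equals $o$, since $\Sigma-\delta>\gamma-1-3\eta>0$.

Two points at distances $r_1,r_2$ from $o$, and at distance $t$ from each other, subtend an angle $\alpha$ at $o$ with

$$\tan^2\frac\alpha2=\frac{t^2-(r_1-r_2)^2}{(r_1+r_2)^2-t^2}.$$

We call this number the *aperture* of the pair.

In a small node, far pairs have aperture at least

$$\zeta=\frac{\gamma^2-(\delta+\eta)^2}{(\Sigma+2\eta)^2-\gamma^2}>0.$$

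For a near pair, put $\delta'=|r_1-r_2|\le1$, so that $|\delta'-\delta|\le\eta$. Its aperture divided by $\zeta$ is at most

$$\frac{1-\delta'^2}{\gamma^2-(\delta+\eta)^2}\cdot\frac{(\Sigma+2\eta)^2-\gamma^2}{\Sigma^2-1}\le\Big(\frac1{\gamma^2}+O(\eta)\Big)\Big(\frac{\gamma^2}{2\gamma^2-1}+O(\eta)\Big).$$

In a large node, put $\zeta=(1-\eta)/(1+\eta)$. Pairs with $\cos\alpha\le\eta$ have aperture at least $\zeta$. Near pairs have aperture at most $1/(\Sigma^2-1)\le\rho$.

In both cases, near pairs have aperture at most $\rho_1\zeta$ for a constant $\rho_1=\rho+O(\eta)$. The number of possible values of $\zeta$ is a constant.

**Constants.** For a standard Gaussian vector $g$, say that $x$ *passes* if $\langle g,x-o\rangle\ge\theta\|x-o\|$. Let $F$ be the probability of this event, and let $G(z)$ be the probability that both points of a pair of aperture $z$ pass. The function $G$ is nonincreasing by Slepian's inequality. For fixed $z>0$, the bivariate normal tail estimate gives $\ln(F/G(z))=(1+o(1))\theta^2z/2$ as $\theta\to\infty$.

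Set $\theta=\sqrt{2\Theta/\zeta}$, $\ H=\lceil e^\Theta\rceil$ and $\nu=\lceil3/G(\rho_1\zeta)\rceil$. For a sufficiently large constant $\Theta$, all the values of $\zeta$ satisfy

$$\nu F\le e^{(\rho_1+\eta)\Theta},\qquad G(\zeta)+F/H\le Fe^{-(1-\eta)\Theta}.\tag{11}$$

Let $I=\lceil\ln N/((1-\eta)\Theta)\rceil$.

**Recursion.** A shell node becomes a bucket if it is tiny or lies below $I$ filter steps. Otherwise it performs the following steps.

1. *Peel (large nodes only).* Sample $H$ of its sources uniformly and independently. For each sample $y$ in turn, remove the remaining targets with $\cos\alpha>\eta$ relative to $y$. These targets and all the node's sources form a child ball node.
2. *Filter.* Draw $\nu$ independent Gaussian vectors. For each one, the sources and remaining targets that pass form a child shell node with the same $o,R,a,b$.

It remains to specify the ball of a peeled child. In a large node, $\beta=b\eta\ge(\Sigma-\delta)/2\ge1/5$. A peeled target at distance $r$ from $o$ has $\beta\le r\le\min\{2\beta,R\}$. Its squared distance from the new center $o+\eta\beta(y-o)/\|y-o\|$ is at most

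$$r^2-\eta^2\beta^2\le(1-\eta^2/4)R^2.$$

We take the right side as the new squared radius. Large nodes have $R\ge1/5$, so a path from a root contains $O(\log\log N)$ peel steps.

**Near pairs.** By induction from the leaves, a near pair in a node reaches a bucket with probability at least $1/2$. Shell splitting and peeling never lose it. A filter step fails with probability at most $(1-G(\rho_1\zeta)/2)^\nu\le e^{-3/2}<1/2$. Hence $O(\log N)$ independent repetitions of the construction cover all near pairs with high probability.

**Size.** Classify shell nodes by the sequence of peel and filter steps above them. There are $(I+1)^{O(\log\log N)}=N^{o(1)}$ such sequences. A peel step followed by shell splitting multiplies the number of copies of a point by at most a constant. A filter step multiplies its expectation by at most $\nu F$. By (11), the expected total size, and also the expected construction time, is at most

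$$N^{1+o(1)}e^{(\rho_1+\eta)\Theta I}=N^{1+\rho+O(\eta)}.$$

**Far pairs.** Define the *load* of a shell node as its number of pairs if it is large, and its number of far pairs otherwise. The shell nodes obtained from one node by peeling and shell splitting have total load at most that of the node.

Suppose that a target of a large node has $\cos\alpha>\eta$ with a fraction $q$ of the sources. It survives peeling with probability $(1-q)^H$, and $q(1-q)^H\le1/H$. In expectation, the surviving pairs with $\cos\alpha>\eta$ are therefore at most a fraction $1/H$ of the load. Each passes a filter with probability at most $F$. Every other pair counted in the load, in a large or small node, passes with probability at most $G(\zeta)$.

By (11), a filter step multiplies the expected load by at most $e^{(\rho_1+\eta)\Theta}e^{-(1-\eta)\Theta}$. Buckets that contain far pairs lie below $I$ filter steps. Summing over the step sequences, the expected number of far pairs in buckets is at most

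$$N^{2+o(1)}e^{(\rho_1+\eta)\Theta I}e^{-(1-\eta)\Theta I}\le N^{1+\rho+O(\eta)}.\qquad∎$$

### A.5 Proof of Corollary 2

Project to dimension $O(\log N)$ and absorb the distortion into $\varepsilon$. Build the hierarchy using Proposition 2 with factor $2$, in time $O(N^{3/2})$. This is allowed because $K\ge8\Lambda$. The proof of Theorem 1 uses only the specification of a sweep, so it remains to implement one.

Sort each side by $\varphi$ and cut it into consecutive blocks of at most $\lceil\sqrt N\rceil$ points, with $O(\sqrt N)$ blocks per side. The pairs with $\varphi(s)-\varphi(d)\ge\theta$ form a staircase. Only $O(\sqrt N)$ block pairs meet both the staircase and its complement. Process these pair by pair, with $O(N^{3/2})$ distance evaluations.

For each block pair inside the staircase, find a $\gamma$-approximate closest pair among its live points. If that pair has cost at most $h$, link it and repeat. Otherwise, or if one of the blocks has no live point, (4) holds for this block pair and continues to hold.

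There are $O(N)$ block pairs and at most $N$ links. So we make $O(N)$ calls, each on $O(\sqrt N)$ points. Repeat each call $O(\log N)$ times with fresh randomness and keep the best pair, so that all calls are correct with high probability. A sweep then takes time $N^{2-a/2+o(1)}$, and there are polylogarithmically many sweeps. ∎

### A.6 Proof of Corollary 3

We use the following result of Kyng et al. (2024). Consider an undirected graph with $M$ edges and polynomially bounded lengths that undergoes edge deletions, a vertex $o$, and a fixed $\eta\in(0,1)$. In deterministic total time $M^{1+o(1)}$, one can explicitly maintain a forest with a designated node for each vertex. Each forest edge is mapped to an edge or a single vertex of the current graph. For every vertex $x$ connected to $o$, the forest path between their designated nodes maps to a walk from $o$ to $x$ of length at most $(1+\eta)$ times their distance.

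To serve a session on $Y$, join a new vertex $o$ to each point of $Y$ by an edge of length $1$. Deleting a point deletes its edge. Store the forest in link-cut trees.

For a query at $x$, answer "none" if $Y$ is empty. Otherwise find the length $t$ of the walk from $o$ to $x$, and its last edge $\{o,y\}$ incident to $o$. This takes amortized logarithmic time, and

$$\operatorname{dist}(x,y)\le t-1\le(1+\eta)\operatorname{dist}(x,Y)+\eta.$$

If $\operatorname{dist}(x,Y)=0$, integrality gives $t-1=0$. Otherwise $\operatorname{dist}(x,Y)\ge1$. In both cases $t-1\le(1+2\eta)\operatorname{dist}(x,Y)$. Return $y$ if $t-1\le(1+2\eta)r$, and "none" otherwise.

This serves a $(1+2\eta)$-session in time $M^{1+o(1)}$. Theorem 1 needs polylogarithmically many sessions and never evaluates a distance itself. Choosing $\eta$ and the accuracy parameter of Theorem 1 as small multiples of $\varepsilon$ gives the plan, and $(V/U)^{1/p}$ gives the estimate of $W_p$. ∎
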